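\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\newcommand{\Acc}{\operatorname{Acc}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\MMD}{\operatorname{MMD}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\rk}{\mathrm{rank}}

\title{Extreme classification with any number of classes:\\ beating chance by the optimal margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent One labeled example is observed from each of $K$ unknown distributions, and a target from a uniformly chosen class must be classified. Bleakley and Ramdas showed that a fixed rule can beat chance on every countably generated space. We determine by how much. Suppose that the best classifier using $m\ge K$ intervals of a real-valued score beats chance by $\gamma$. We prove that a rank rule, which knows neither $m$ nor $\gamma$, beats chance by at least an absolute constant times $\min\{K\gamma^2/m,\,K^3\gamma^3/m^2\}$, and that no rule guarantees more, up to an absolute constant. The earlier multiclass construction falls short of this rate by a factor of order at least $K$, and of order at least $K^2$ for small $\gamma$. For two classes, the optimal margin is exactly $2\gamma^3/(m-1)^2$. We also replace countable generation by a strictly weaker condition which is necessary and sufficient. Finally, we characterize all two-class rules that beat chance, and show that on $n$ points the largest factor by which they can outperform kernel rules has order $\sqrt n$.
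\end{abstract}

\section{Introduction}

By how much can chance be beaten with a single training example from each class? Let $P_1,\dots,P_K$ be unknown probability measures on a measurable space $(\Omega,\mathcal B)$, where $K\ge2$. We are given independent references $X_i\sim P_i$. A label $L$ is drawn uniformly from $\{1,\dots,K\}$, independently of the references, and the target $Y$ is a new draw from $P_L$. A \emph{rule} $\psi$ is a product-measurable map from $(X_1,\dots,X_K,Y)$ to a distribution on the labels. Its accuracy $\Acc$ is the overall probability of predicting $L$, and its \emph{advantage} is $\Adv=\Acc-1/K$. We call a rule \emph{universal} if its advantage is positive whenever the $P_i$ are not all equal.

Bleakley and Ramdas \cite{BR} proved that universal rules exist on every countably generated space. For $K=2$ they gave two constructions. Their \emph{kernel rule} $\psi_k$ is built from a positive semidefinite kernel $k$ with values in $[0,1]$. It predicts class 1 with probability $\frac12+\frac12(k(X_1,Y)-k(Y,X_2))$, and
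\begin{equation}\label{eq:mmd}
\Adv(\psi_k)=\tfrac14\MMD_k^2(P_1,P_2),
\end{equation}
where $\MMD_k$ is the maximum mean discrepancy \cite{Gretton}. Their deterministic \emph{order rule} compares the three observations after encoding them as real numbers. For $K\ge3$, they draw a pair of classes at random and run a binary rule on that pair. The accuracy of this \emph{pairwise construction} never exceeds $2/K$, even for perfectly separated classes, and they point out that it may not be optimal.

To ask for a margin, we need a benchmark. Fix a measurable score $T:\Omega\to\R$, for instance the identity on $\R$ or the encoding of \cite{BR}. Say that $c:\R\to\{1,\dots,K\}$ has \emph{$m$ pieces} if $\R$ can be partitioned into at most $m$ intervals on each of which $c$ is constant. Someone who knows the distributions and uses such classifiers can reach the advantage
\begin{equation}\label{eq:gamma}
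\gamma_m:=\sup_{c\text{ with $m$ pieces}}\ \frac1K\sum_{i=1}^KP_i\{c\circ T=i\}-\frac1K .
\end{equation}
On the line, $\gamma_m$ is the Bayes advantage as soon as a Bayes classifier has $m$ pieces. For Gaussians with a common variance, for example, $m=K$ suffices.

With unlimited data, the inequality of Cover and Hart \cite{CH} guarantees the nearest-neighbor rule an advantage of $\frac K{K-1}\gamma^2$, where $\gamma$ is the Bayes advantage. With one example per class, that rule can be worse than chance, already for two classes on the line \cite{BR}. We will see that a nearest neighbor \emph{in rank} never is. Sort the observations by their scores, and give $Y$ the label of the next reference, or of the previous one if $Y$ comes last. For all $m\ge K\ge2$ and all distributions, this rule satisfies
\begin{equation}\label{eq:main}
\Acc_{\rk}\ \ge\ \frac1K+\frac{\rho_{K,m}(\gamma_m)}{3072},
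\qquad\text{where}\qquad
\rho_{K,m}(\gamma):=\min\Bigl\{\frac{K\gamma^2}{m},\ \frac{K^3\gamma^3}{m^2}\Bigr\}.
\end{equation}
Conversely, if $T$ takes infinitely many values, no rule can guarantee an advantage above $16\rho_{K,m}(\gamma)$, even if it is told $m$ and $\gamma$.

When $m=K$, the optimal margin therefore has order $\gamma^2\min\{1,K\gamma\}$. For $\gamma\ge1/K$, one example per class already gives a guarantee of the same order as the Cover--Hart bound. Below this threshold the margin is cubic. For $K=2$ we also find the exact constant. In particular, if the difference of two densities on $\R$ changes sign at most $s\ge1$ times, then
\[
\Acc_{\rk}\ \ge\ \frac12+\frac{\operatorname{TV}(P_1,P_2)^3}{4s^2},
\]
and no rule has a better guarantee for any value of $s$ or of the total variation distance.

The closest earlier work is \cite{BR}. For two atomless laws on $\R$, the rank rule is their order rule, and we use both their accuracy formula for that rule and their encoding. The question of which rule is optimal was raised for two classes by Bleakley \cite{Bleakley}; we answer a minimax form of it. The link between order probabilities and the Cram\'er--von Mises discrepancy goes back to Lehmann \cite{Lehmann}. In cryptography, Brakerski and Goldreich \cite{BG} used a fixed number of samples from each distribution to turn a distinguishing gap of unknown sign into a positive one. Our impossibility proofs reduce arbitrary rules to comparison-based ones by Ramsey's theorem, a method due to Moran, Snir and Manber \cite{MSM}; see also \cite{GST}.

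Section~\ref{sec:rank} computes the accuracy of the rank rule and proves \eqref{eq:main}. Section~\ref{sec:opt} shows that this margin is optimal and compares it with the earlier rules. Section~\ref{sec:spaces} identifies the spaces that carry a universal rule. Section~\ref{sec:ext} extends \eqref{eq:mmd} to every universal two-class rule and measures the possible gain over kernel rules.

\section{A rank rule for any number of classes}\label{sec:rank}

\subsection{Setting and the rank rule}\label{sec:setting}

Sort $X_1,\dots,X_K,Y$ by increasing value of $T$, placing tied observations in uniformly random order. The \emph{rank rule} predicts the label of the reference immediately after $Y$. If there is none, it predicts the label of the reference immediately before $Y$. Randomness is used only to break ties.

\begin{theo}\label{theo:main}
Let $(\Omega,\mathcal B)$ be a measurable space, let $T:\Omega\to\R$ be measurable, and let $m\ge K\ge2$. For all probability measures $P_1,\dots,P_K$,
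\[
\Adv_{\rk}\ \ge\ \min\Bigl\{\frac{K\gamma_m^2}{16\,m},\ \frac{K^3\gamma_m^3}{3072\,m^2}\Bigr\}.
\]
In particular, $\Acc_{\rk}>1/K$ unless $T$ has the same law under all the $P_i$.
\end{theo}

\noindent The proof has two stages. An exact identity first bounds the advantage from below by a sum of squares over the gaps between references. We then show that a good classifier with $m$ pieces forces this sum to be large.

We begin with a change of scale. Let $H$ be the cdf of $T$ under $M=\frac1K\sum_iP_i$, and let $H^{-1}$ be its quantile function. Attach an independent $\xi\sim\operatorname{Unif}(0,1)$ to each observation and put
\[
U=H(T-)+\xi\,\bigl(H(T)-H(T-)\bigr).
\]
Under $M$, the variable $U$ is uniform on $[0,1]$ and $T=H^{-1}(U)$ almost surely \cite{Rusch}. Since $P_i\le KM$, the last equality also holds $P_i$-almost surely, and $U$ has a density $p_i$ under $P_i$. The observed values of $U$ are thus almost surely distinct, and sorting by $U$ is the same as sorting by $T$ with ties broken by $\xi$. If $c$ has $m$ pieces, then so does $c\circ H^{-1}$, so passing to $U$ does not decrease $\gamma_m$.

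In the proofs of this section we may therefore assume that $\Omega=[0,1]$, that $T$ is the identity, and that the $P_i$ have densities $p_i$ and cdfs $F_i$ satisfying
\begin{equation}\label{eq:norm}
\sum_{i=1}^Kp_i(t)=K,\qquad\sum_{i=1}^KF_i(t)=Kt .
\end{equation}

\subsection{The exact accuracy}

Write $|A|$ for Lebesgue measure, and set $D_i(t)=F_i(t)-t$ and $D_i(A)=P_i(A)-|A|$. The $K-1$ references $X_j$ with $j\ne i$ cut $(0,1)$ into $K$ open intervals, which we call \emph{gaps}. Let $\mathcal G_i$ be this collection of gaps, and define
\[
S_i=\sum_{G\in\mathcal G_i}D_i(G)^2,\qquad \mathcal E=\sum_{i=1}^K\E S_i .
\]

\begin{lem}\label{lem:identity}
Under \eqref{eq:norm},
\begin{align*}
2K\Adv_{\rk}=\mathcal E
&+2\int_0^1\Bigl[(1-t)^K-\prod_j\bigl(1-F_j(t)\bigr)\Bigr]dt
+2(K+1)\int_0^1\Bigl[t^K-\prod_jF_j(t)\Bigr]dt\\
&+\int_0^1\!\!\int_0^1\Bigl[K(1-|s-t|)^{K-1}-\sum_i\prod_{j\ne i}\bigl(1-|F_j(s)-F_j(t)|\bigr)\Bigr]ds\,dt .
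\end{align*}
All three integrands are nonnegative. Consequently, $\mathcal E\le2K\Adv_{\rk}$.
\end{lem}

\begin{proof}
Condition on $L=i$ and on the references $X_j$, $j\ne i$. Then $X_i$ and $Y$ are independent draws from $P_i$. The rule is correct exactly when they lie in the same gap with $Y<X_i$, or both lie in the rightmost gap $G_i^+$ with $X_i<Y$. Hence
\begin{equation}\label{eq:gaps}
2K\Acc_{\rk}=\sum_i\E\sum_{G\in\mathcal G_i}P_i(G)^2+\sum_i\E\,P_i(G_i^+)^2 .
\end{equation}
We substitute $P_i(G)^2=D_i(G)^2+2P_i(G)|G|-|G|^2$ in the first sum and evaluate the resulting terms.

Let $g_0,\dots,g_K$ be the spacings into which all $K$ references cut $[0,1]$. Then $\E g_0=\int\prod_j(1-F_j)$ and $\E g_K=\int\prod_jF_j$. The quantity $\E\sum_GP_i(G)|G|$ is the mean length of the gap of $\mathcal G_i$ that contains $X_i$. This gap consists of the two spacings adjacent to $X_i$, so
\[
\sum_i\E\sum_{G\in\mathcal G_i}P_i(G)|G|=\E\sum_{r=1}^K(g_{r-1}+g_r)=2-\E g_0-\E g_K .
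\]
Two points lie in the same gap when no $X_j$ with $j\ne i$ separates them. Thus
\[
I:=\sum_i\E\sum_{G\in\mathcal G_i}|G|^2=\iint\sum_i\prod_{j\ne i}\bigl(1-|F_j(s)-F_j(t)|\bigr)\,ds\,dt .
\]
Finally, conditioning on the smaller of two draws from $P_i$ and using \eqref{eq:norm},
\[
\sum_i\E\,P_i(G_i^+)^2=2\sum_i\int(1-F_i)\,p_i\prod_{j\ne i}F_j
=2\int\Bigl(\prod_jF_j\Bigr)'-2K\int\prod_jF_j=2-2K\,\E g_K .
\]
Altogether,
\[
2K\Adv_{\rk}=\mathcal E+4-2\,\E g_0-2(K+1)\,\E g_K-I .
\]
This is the stated identity, because $\iint K(1-|s-t|)^{K-1}\,ds\,dt=\frac{2K}{K+1}$ and $4=\frac2{K+1}+2+\frac{2K}{K+1}$.

Nonnegative numbers $a_1,\dots,a_K$ with mean $\bar a$ satisfy Maclaurin's inequalities $\prod_ja_j\le\bar a^K$ and $\sum_i\prod_{j\ne i}a_j\le K\bar a^{K-1}$. By \eqref{eq:norm}, the means in the three integrands are $1-t$, $t$ and $1-|s-t|$. Each integrand is therefore nonnegative.
\end{proof}

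\subsection{From the exact accuracy to a margin}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
We work under \eqref{eq:norm}.

\medskip\noindent\textit{Part 1: Controlling $D_i$ inside the gaps.}
Fix $i$. For $t\in(0,1)$, let $u(t)$ and $v(t)$ be the largest and second largest of the references $X_j<t$ with $j\ne i$. A missing value is replaced by $0$. Define
\[
R_i=\int_0^1\min_{s\in\{u(t),v(t)\}}\bigl(D_i(t)-D_i(s)\bigr)^2\,\bigl(K-p_i(t)\bigr)\,dt .
\]
For $j\ne i$, let $\lambda_j(t)$ be the largest reference $X_l<t$ with $l\notin\{i,j\}$, or $0$ if there is none. The function $\lambda_j$ is independent of $X_j$, and the gap of $\mathcal G_i$ ending at $X_j$ is $(\lambda_j(X_j),X_j)$. Moreover, $\lambda_j(t)\in\{u(t),v(t)\}$, and $\sum_{j\ne i}p_j=K-p_i$. Therefore
\begin{equation}\label{eq:R}
\E S_i\ \ge\ \sum_{j\ne i}\E\int_0^1\bigl(D_i(t)-D_i(\lambda_j(t))\bigr)^2p_j(t)\,dt\ \ge\ \E R_i .
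\end{equation}

\medskip\noindent\textit{Part 2: The cost of a descent.}
Fix the references. Let $J$ be an interval with endpoints $a<b$, contained in a gap of $\mathcal G_i$, such that $h:=-D_i(J)>0$. The functions $u$ and $v$ are constant on $J$; put $f(z)=\min\{(z-D_i(u))^2,(z-D_i(v))^2\}$. Since $p_i\ge0$, we have $K-p_i\ge K(1-p_i)=-KD_i'$ almost everywhere. The contribution of $J$ to $R_i$ is thus at least
\begin{equation}\label{eq:descent}
-K\int_a^bf(D_i(t))D_i'(t)\,dt=K\int_{D_i(b)}^{D_i(a)}f(z)\,dz\ \ge\ K\int_0^h\Bigl(\frac z4\Bigr)^2dz=\frac{Kh^3}{48}.
\end{equation}
The inequality holds because $\{f\le r^2\}$ has length at most $4r$ for every $r\ge0$.

\medskip\noindent\textit{Part 3: Covering a classifier by gaps.}
Let $c$ have $m$ pieces and advantage $\gamma$. The set $A_i=\{c=i\}$ is a union of $m_i$ intervals, with $\sum_im_i\le m$, and $K\gamma=\sum_iD_i(A_i)$. Let $n_i$ be the number of gaps of $\mathcal G_i$ that meet $A_i$. An interval containing $r$ of the references $X_j$, $j\ne i$, meets at most $r+1$ gaps. Hence
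\begin{equation}\label{eq:count}
\sum_i\E n_i\le m+\sum_i\sum_{j\ne i}P_j(A_i)=m+K-\sum_iP_i(A_i)\le2m .
\end{equation}
Remove $A_i$ from each of these $n_i$ gaps, and let $\mathcal J_i$ be the set of connected components that remain. Each component is adjacent to an interval of $A_i$, and each interval of $A_i$ has at most one such neighbor on either side. So $\mathcal J_i$ has at most $2m_i$ members, and
\[
D_i(A_i)=\sum_{G\in\mathcal G_i:\ G\cap A_i\ne\emptyset}D_i(G)-\sum_{J\in\mathcal J_i}D_i(J).
\]
Now sum over $i$. We bound the first term by Cauchy--Schwarz, and the second by H\"older's inequality and \eqref{eq:descent}, keeping only those $J$ with $D_i(J)<0$. This gives
\[
K\gamma\le\Bigl(\sum_in_i\Bigr)^{1/2}\Bigl(\sum_iS_i\Bigr)^{1/2}+(2m)^{2/3}\Bigl(\frac{48}K\sum_iR_i\Bigr)^{1/3}.
\]

\medskip\noindent\textit{Part 4: Averaging over the references.}
Take expectations, using Cauchy--Schwarz, Jensen's inequality, \eqref{eq:R} and \eqref{eq:count}. Then take the supremum over $c$ and apply Lemma~\ref{lem:identity}:
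\[
K\gamma_m\le(2m\,\mathcal E)^{1/2}+\Bigl(\frac{192\,m^2\mathcal E}K\Bigr)^{1/3}\le\bigl(4Km\Adv_{\rk}\bigr)^{1/2}+\bigl(384\,m^2\Adv_{\rk}\bigr)^{1/3}.
\]
One of the last two terms is at least $K\gamma_m/2$, which is the claimed bound.

If the laws of $T$ are not all equal, then $P_i\{T\le t\}>P_j\{T\le t\}$ for some $i,j,t$. Predicting $i$ on $(-\infty,t]$ and $j$ elsewhere shows that $\gamma_m>0$.
\end{proof}

\begin{rem}
Far from chance, much better constants are available. If $c$ has accuracy $\beta$, then $K\beta=\sum_iP_i(A_i)$ is at most the sum of $P_i(G)$ over the gaps counted in \eqref{eq:count}. Cauchy--Schwarz and \eqref{eq:gaps} give
\[
\Acc_{\rk}\ge\frac{\beta^2}{2(m/K+1-\beta)} .
\]
When the classes occupy $K$ disjoint intervals, the accuracy is exactly $\frac12+\frac1{2K}$, whereas that of the pairwise construction is at most $2/K$.
\end{rem}

\section{Optimality of the margin}\label{sec:opt}

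Throughout this section, $T$ takes infinitely many values, $m\ge K\ge2$, and $0<\gamma\le1-1/K$. The \emph{guaranteed margin} of a rule is the infimum of its advantage over all $P_1,\dots,P_K$ with $\gamma_m\ge\gamma$. Let $V_{K,m}(\gamma)$ be the supremum of the guaranteed margins of all rules. These rules may depend on $m$ and $\gamma$, and they see the full observations as well as the scores.

\subsection{No rule has a better margin}\label{sec:upper}

\begin{theo}\label{theo:minimax}
With $\rho_{K,m}$ as in \eqref{eq:main},
\[
\tfrac1{3072}\,\rho_{K,m}(\gamma)\ \le\ V_{K,m}(\gamma)\ \le\ 16\,\rho_{K,m}(\gamma).
\]
The rank rule achieves the lower bound simultaneously for all $m$ and $\gamma$.
\end{theo}

\noindent The lower bound follows from Theorem~\ref{theo:main}. The upper bound is proved in Section~\ref{app:upper} of the Appendix. After a reduction to rules that see only the order of the observations, we arrange the classes in random order inside short blocks. The order then carries information only if $Y$, its own reference, and a further reference fall into the same block.

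\subsection{The exact margin for two classes}\label{sec:two}

\begin{theo}\label{theo:two}
For every $m\ge2$ and $0<\gamma\le1/2$,
\[
V_{2,m}(\gamma)=\frac{2\gamma^3}{(m-1)^2}.
\]
This margin is guaranteed both by the rank rule and by the deterministic order rule of \cite{BR} applied to the scores.
\end{theo}

\noindent The proof is in Section~\ref{app:two}. If the difference of two densities changes sign at most $s$ times, then $\gamma_{s+1}=\operatorname{TV}(P_1,P_2)/2$. This gives the total variation bound of the introduction. Remark~\ref{rem:smooth} shows that it remains sharp for smooth densities.

\subsection{Comparing the rank rule with kernel and pairwise rules}\label{sec:compare}

\begin{cor}\label{cor:compare}
For $K=2$, every kernel rule has guaranteed margin $0$. For any $K$, the pairwise construction based on any fixed binary rule has guaranteed margin at most $64K\gamma^3/m^2$.
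\end{cor}

\noindent The proof is in Section~\ref{app:compare}. The ratio of $\rho_{K,m}(\gamma)$ to $K\gamma^3/m^2$ is $\min\{m/\gamma,K^2\}$, which lies between $K$ and $K^2$. Up to an absolute constant, the rank rule therefore improves on the pairwise construction by at least this factor, whichever binary rule the latter uses.

\section{Beyond countably generated spaces}\label{sec:spaces}

Theorem~\ref{theo:main} makes the rank rule universal whenever the law of $T$ determines the underlying distribution. It turns out that such a score exists on every space that has a universal rule at all. Call a family of measurable sets \emph{determining} if two probability measures on $(\Omega,\mathcal B)$ that agree on the family are equal.

\begin{theo}\label{theo:spaces}
For every measurable space and every $K\ge2$, the following are equivalent:
\begin{enumerate}
\item[(a)] there is a universal $K$-class rule;
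\item[(b)] there is a countable determining family;
\item[(c)] the rank rule is universal for some measurable score $T$.
\end{enumerate}
For $K=2$, they are also equivalent to the existence of a deterministic universal rule.
\end{theo}

\begin{proof}
Suppose that $(B_n)_{n\ge1}$ is determining. As in \cite[Section 5.1]{BR}, let
\begin{equation}\label{eq:encode}
T=\sum_{n\ge1}2\cdot3^{-n}\,\mathbf 1_{B_n}.
\end{equation}
The ternary digits are Borel functions on the Cantor set, so $\sigma(T)=\sigma(B_1,B_2,\dots)$. Distinct measures therefore give distinct laws to $T$. Theorem~\ref{theo:main} yields (c), which implies (a). For $K=2$, the order rule is universal on $\R$ \cite{BR}, so applying it to $T$ gives a deterministic universal rule.

Now suppose that $\psi$ is universal. Every set in a product $\sigma$-algebra belongs to the $\sigma$-algebra generated by countably many rectangles. Applying this to the rational level sets of the coordinates of $\psi$, we find a countable algebra $\mathcal A\subseteq\mathcal B$ such that $\psi$ is measurable for $\sigma(\mathcal A)^{\otimes(K+1)}$. If $P$ and $Q$ agree on $\mathcal A$, they agree on $\sigma(\mathcal A)$. The accuracy at $(P,Q,\dots,Q)$ then equals the accuracy at $(Q,\dots,Q)$, which is $1/K$. Universality forces $P=Q$, so $\mathcal A$ is determining.
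\end{proof}

\noindent\textbf{Example. \emph{Universally measurable sets}.}
Let $\mathcal B$ consist of the universally measurable subsets of $\R$. Given a probability measure on $\mathcal B$, each set of $\mathcal B$ lies between two Borel sets of equal measure. The rational half-lines are thus determining. However, $\mathcal B$ is not countably generated. Otherwise, there would be a Borel set $B$ of full Lebesgue measure on which all the generators, and hence all sets of $\mathcal B$, have Borel trace. This is impossible, since $B$ contains an analytic set that is not Borel. Condition (b) is therefore strictly weaker than countable generation.

\medskip
The same argument covers many nonseparable metric spaces, including $\ell^\infty$ and $L^\infty[0,1]$. The rule below does not know where the distributions are concentrated.

\begin{cor}\label{cor:metric}
Let $\Omega$ be a metric space with its Borel $\sigma$-algebra, and consider the probability measures that are concentrated on a separable closed subset. A rule that is universal for these measures exists if and only if the cardinality of $\Omega$ is at most that of $\R$.
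\end{cor}

\noindent The proof is in Section~\ref{app:metric}.

\section{Extensions}\label{sec:ext}

\subsection{All two-class rules that beat chance}\label{sec:all}

Take $K=2$ and write $X\sim P$ and $Z\sim Q$ for the references. Let $\psi(x,y,z)$ be the probability of predicting $P$. Call $\psi$ \emph{safe} if its advantage is nonnegative for all $P,Q$. Define
\[
h(x,y,z)=\psi(x,y,z)-\psi(z,y,x),\qquad k_w(x,y)=\tfrac12\bigl(h(x,y,w)+h(y,x,w)\bigr).
\]
When a signed measure appears as an argument, we integrate that variable against it. Thus $\MMD_k^2(P,Q)=k(P-Q,P-Q)$. A symmetric kernel $k$ is \emph{conditionally positive semidefinite} if $k(v,v)\ge0$ for all finitely supported signed measures $v$ of total mass zero.

The next result shows that a version of \eqref{eq:mmd} holds for every safe rule. The kernel is now indexed by a point drawn from the pooled distribution.

\begin{theo}\label{theo:all}
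On any measurable space, a rule $\psi$ is safe if and only if
\begin{enumerate}
\item[(i)] $\psi(x,y,z)+\psi(z,y,x)$ does not depend on $y$, and
\item[(ii)] $k_w$ is conditionally positive semidefinite for every $w\in\Omega$.
\end{enumerate}
In that case, with $M=(P+Q)/2$,
\begin{equation}\label{eq:anchor}
\Acc(\psi;P,Q)=\frac12+\frac14\int\MMD^2_{k_w}(P,Q)\,dM(w).
\end{equation}
A safe rule is universal if and only if, for every nonzero finite signed measure $\Delta$ of total mass zero, the set $\{w:k_w(\Delta,\Delta)>0\}$ has positive $|\Delta|$-measure.
\end{theo}

\noindent The proof, in Section~\ref{app:all}, expands the advantage around $P=Q$.

\subsection{How much can be gained over kernel rules?}\label{sec:gain}

The dependence on $w$ in \eqref{eq:anchor} can increase the advantage. On a finite space, we can determine the order of the largest possible gain.

\begin{theo}\label{theo:gain}
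Let $\Omega$ have $n\ge4$ points, with all subsets measurable.
\begin{enumerate}
\item[(a)] For every safe rule $\psi$, there is a kernel rule $\psi_k$ such that
$\Adv(\psi;P,Q)\le24\sqrt n\,\Adv(\psi_k;P,Q)$ for all $P,Q$.
\item[(b)] There is a universal rule $\psi$ such that, for every kernel rule $\psi_k$, some pair $P\ne Q$ satisfies
$\Adv(\psi;P,Q)\ge\frac1{16}\sqrt n\,\Adv(\psi_k;P,Q)$.
\end{enumerate}
\end{theo}

\noindent The proof is in Section~\ref{app:gain}.

\section{Conclusion}

One example from each of $K$ classes suffices to beat chance exactly on the spaces that have a countable determining family. For any score with infinite range, the rank rule does so by the optimal margin, up to an absolute constant, for all $m\ge K$ and all $\gamma$ at once. For two classes, both the optimal margin and the set of universal rules are known exactly.

Two questions remain for $K\ge3$. We have not determined the exact value of $V_{K,m}(\gamma)$. Also, when the scores have atoms, our proof uses random tie-breaking, and we do not know whether a fully deterministic rule can have the same guarantee.

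\appendix
\renewcommand\thesubsection{\thesection.\Roman{subsection}}
\section{Appendix}

\subsection{Proof that no rule has a better margin (from Section~\ref{sec:upper})}\label{app:upper}

A rule on $[0,1]$ is \emph{order-based} if, on distinct observations, its output depends only on the ordering of $X_1,\dots,X_K,Y$. We use the finite Ramsey theorem \cite{Ramsey}: given $a,b,c$, if the $a$-element subsets of a sufficiently large set are colored with $b$ colors, then some $c$-element subset has all its $a$-element subsets of the same color.

\begin{lem}\label{lem:ramsey}
Suppose that $T$ takes infinitely many values. Fix a rule $\psi$ on $\Omega$, a number $\eta>0$, and a partition of $[0,1]$ into finitely many intervals of positive length, called cells. There are an order-based rule $\psi^*$ and a step function $\varphi:[0,1]\to\Omega$ with the following properties. The function $T\circ\varphi$ is nondecreasing and takes disjoint sets of values on distinct cells. Moreover, whenever $P_1,\dots,P_K$ have densities that are constant on each cell,
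\[
\bigl|\Acc(\psi;\varphi_\#P_1,\dots,\varphi_\#P_K)-\Acc(\psi^*;P_1,\dots,P_K)\bigr|\le\eta .
\]
\end{lem}

\begin{proof}
Let $q$ be the number of cells, and choose $N\ge K+1$ with $\binom{K+1}2/N\le\eta/2$. Take a large finite set of points with distinct scores, ordered by score. For each subset of size $K+1$, list the outputs of $\psi$ under all $(K+1)!$ assignments of the roles $X_1,\dots,X_K,Y$ to its ordered points. Color the subset by this list, with every entry rounded down to a multiple of $\eta/2$. Ramsey's theorem gives points $\omega_1,\dots,\omega_{qN}$, with increasing scores, all of whose $(K+1)$-subsets have the same color. The unrounded list of any one of these subsets defines an order-based rule $\psi^*$.

Cut every cell into $N$ equal subintervals, and let $\varphi$ map the $j$th of the $qN$ subintervals to $\omega_j$. Each $P_i$ gives mass at most $1/N$ to each subinterval. Except on an event of probability at most $\eta/2$, the observations therefore lie in distinct subintervals. In that case $\varphi$ preserves their order, and the probabilities that the two rules assign to any label differ by at most $\eta/2$.
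\end{proof}

\begin{rem}\label{rem:smooth}
A classifier with $m$ pieces that are unions of cells transfers to the laws $\varphi_\#P_i$ with the same advantage. The Bayes advantage is also unchanged. On $\R$ with $T$ the identity, the resulting laws can be taken to have smooth densities. To see this, apply the lemma to the rule on $\mathbb N$ which adds independent noise, with a smooth density supported in $(0,1)$, to every observation and then runs $\psi$.
\end{rem}

\begin{proof}[Proof of the upper bound in Theorem~\ref{theo:minimax}]
Set
\[
\theta=\frac{K\gamma}{K-1}\le\min\{1,2\gamma\},\qquad r=\Bigl\lfloor\frac mK\Bigr\rfloor\ge\frac m{2K},\qquad\ell=\frac\theta r .
\]

\noindent\textit{Step 1: A random family of distributions.}
Cut $[0,\theta]$ into $r$ blocks of length $\ell$, and each block into $K$ equal cells. If $\theta<1$, the remainder $(\theta,1]$ is one further cell. Assign the cells of each block to the $K$ classes by a uniformly random bijection, independently across blocks. Let $P_i$ have density $K$ on its own cells, density $1$ on the remainder, and density $0$ elsewhere.

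Consider the classifier that predicts the owner of each cell and extends its last piece over the remainder. It is a Bayes classifier, it has $rK\le m$ pieces, and its advantage is $\theta+(1-\theta)/K-1/K=\gamma$.

\medskip\noindent\textit{Step 2: Order-based rules on this family.}
Call the blocks and the remainder \emph{regions}. Every $P_i$ gives each region a mass equal to its length. The regions containing the $K+1$ observations are therefore i.i.d., and independent of $L$ and of the bijections. Let $B$ be the event that $Y$, $X_L$ and at least one other reference lie in the same block. Then
\begin{equation}\label{eq:bad}
\mathbb P(B)=\theta\ell\bigl(1-(1-\ell)^{K-1}\bigr)\le\min\{\theta\ell,\,(K-1)\theta\ell^2\}\le\min\Bigl\{\frac{8K\gamma^2}m,\ \frac{16K^3\gamma^3}{m^2}\Bigr\}.
\end{equation}
Condition on $L$ and on the regions of the observations, and suppose that $B$ does not occur. If the observations in a block come from distinct classes, the random bijection puts them in uniformly random order. Otherwise the block contains only $Y$ and $X_L$, which are exchangeable. The observations in the remainder are also in uniformly random order, and the orders in different regions are independent.

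Outside $B$, the ordering thus has the same conditional law as in the experiment where every class is uniform on $[0,1]$. The label and the regions also have the same joint law in the two experiments. In the uniform experiment every rule has accuracy $1/K$. Hence the advantage of an order-based rule, averaged over the bijections, is at most $\mathbb P(B)$.

\medskip\noindent\textit{Step 3: Arbitrary rules.}
Given $\psi$ and $\eta>0$, take $\psi^*$ and $\varphi$ from Lemma~\ref{lem:ramsey}. They do not depend on the bijections. For some choice of bijections, $\psi^*$ has advantage at most $\mathbb P(B)$. The corresponding laws $\varphi_\#P_i$ satisfy $\gamma_m=\gamma$, and on them $\psi$ has advantage at most $16\rho_{K,m}(\gamma)+\eta$. Letting $\eta\downarrow0$ completes the proof.
\end{proof}

\subsection{The exact two-class margin (from Section~\ref{sec:two})}\label{app:two}

Let $H_1,H_2$ be the cdfs of the score under the two classes, and put $D=H_1-H_2$ and $S=H_1+H_2$. Applied to the scores, the order rule predicts class 1 exactly on the event $\{X_1<X_2,\,Y\le X_1\}\cup\{X_1>X_2,\,Y>X_2\}$. Bleakley and Ramdas \cite[Section A.X]{BR} proved that, for arbitrary laws,
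\begin{equation}\label{eq:BR}
\Adv_{\mathrm{ord}}=\frac18\int\bigl(2D(t)^2+D(t-)^2\bigr)\,dS(t)+\frac18\sum_t\bigl(2-S(t)\bigr)\bigl(D(t)-D(t-)\bigr)^2 .
\end{equation}

\noindent\textit{Step 1: A common lower bound for the two rules.}
Let $f=F_1-F_2$ on the scale \eqref{eq:norm}, so that $f(0)=f(1)=0$ and $|f'|\le2$. On this scale the rank rule agrees almost surely with the order rule. By \eqref{eq:BR},
\begin{equation}\label{eq:W}
\Adv_{\rk}=\frac34\int_0^1f^2\ \ge\ W:=\frac38\int_0^1f^2|f'| .
\end{equation}
We claim that $\Adv_{\mathrm{ord}}\ge W$ on the original scale as well. Each atom $t$ of the score corresponds to the interval $(H(t-),H(t))$, on which $f$ runs linearly from $a=D(t-)$ to $b=D(t)$. This interval contributes $|b^3-a^3|/8$ to $W$. The jump of $S$ at $t$ is at least $|b-a|$, and $2-S(t)\ge|b|$. The contribution of $t$ to \eqref{eq:BR} is therefore at least
\[
\tfrac18|b-a|\bigl(2b^2+a^2+|b||b-a|\bigr)\ge\tfrac18|b-a|(a^2+ab+b^2)=\tfrac18|b^3-a^3| .
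\]
Outside these intervals, $f=D\circ H^{-1}$ almost everywhere. Since $|f'|\le2$, the remaining part of $W$ is at most $\frac38\int D^2\,dS$, integrated over the non-atoms. This is the remaining part of \eqref{eq:BR}, which proves the claim.

\medskip\noindent\textit{Step 2: Bounding $W$.}
Consider a classifier on $[0,1]$ with cut points $0=t_0\le\dots\le t_m=1$ and advantage $g>0$. Then $4g\le\sum_j|f(t_j)-f(t_{j-1})|$. Let $N(z)$ be the number of indices $j$ such that $z$ lies strictly between $f(t_{j-1})$ and $f(t_j)$. We have
\[
\int_\R N(z)\,dz\ge4g,\qquad\int_0^1f^2|f'|\ge\int_\R z^2N(z)\,dz .
\]
Let $z>0$. A piece counted by $N(z)$ has an endpoint where $f>z$, and a piece counted by $N(-z)$ has an endpoint where $f<-z$. These endpoints are among $t_1,\dots,t_{m-1}$, each of which bounds two pieces. Hence $N(z)+N(-z)\le2(m-1)$. Using $z^2\ge b^2-(b^2-z^2)_+$ with $b=2g/(m-1)$, we obtain
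\[
\int_\R z^2N(z)\,dz\ge4gb^2-2(m-1)\cdot\frac{2b^3}3=\frac{16g^3}{3(m-1)^2}.
\]
Taking the supremum over classifiers gives $W\ge2\gamma_m^3/(m-1)^2$. Both rules therefore guarantee the stated margin.

\medskip\noindent\textit{Step 3: The rank rule is the best order-based rule.}
Let $P_1,P_2$ have densities, and sort the three observations. Let $N_{st}=N_{ts}$ be the probability that $Y$ and $X_L$ occupy the pair of positions $\{s,t\}$. By exchangeability, each of their two arrangements has probability $N_{st}/2$. Since $L$ is independent of the references, $X_L$ is the smaller reference with probability $1/2$. Thus
\[
N_{12}+\tfrac12N_{13}=N_{23}+\tfrac12N_{13}=\tfrac12 .
\]
Write $N_{12}=N_{23}=\alpha$, so that $N_{13}=1-2\alpha$. The rank rule has accuracy $3\alpha/2$. This is at least $1/2$ by \eqref{eq:W}, so $N_{13}\le\alpha$.

The average accuracy of an order-based rule on $(P_1,P_2)$ and $(P_2,P_1)$ is the accuracy of its symmetrization over the two labels. When $Y$ is in position $s$, the symmetrized rule selects the reference in position $t$ with some probability $w_{st}$, regardless of the labels, where $\sum_{t\ne s}w_{st}=1$. Its accuracy is $\sum_{s\ne t}w_{st}N_{st}/2\le3\alpha/2$.

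\medskip\noindent\textit{Step 4: An extremal pair.}
Let $b=2\gamma/(m-1)$. Cut $[0,2\gamma]$ into $m$ cells of lengths $b/2,b,\dots,b,b/2$, assigned alternately to the two classes. Give each class density $2$ on its own cells and density $1$ on $(2\gamma,1]$. These are probability densities satisfying \eqref{eq:norm}, and a Bayes classifier has $m$ pieces and advantage $\gamma$.

The function $f$ takes the values $b,-b,b,\dots$ at the $m-1$ inner cut points, and $|f'|=2$ almost everywhere on $\{f\ne0\}$. By \eqref{eq:W},
\[
\Adv_{\rk}=\frac38\cdot2(m-1)\cdot\frac{b^3}3=\frac{2\gamma^3}{(m-1)^2}.
\]
By Step 3, every order-based rule has at most this advantage on one of the two labelings. Lemma~\ref{lem:ramsey} extends the bound to arbitrary rules, up to an error $\eta$ that can be made arbitrarily small. This proves Theorem~\ref{theo:two}.\hfill$\square$

\subsection{Margins of kernel and pairwise rules (from Section~\ref{sec:compare})}\label{app:compare}

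Fix a kernel $k$, an integer $N$, and $\eta>0$. By Ramsey's theorem, there are $2N$ points with increasing scores such that the values of $k$ on distinct pairs all lie in an interval of length $\eta$. Let $P_1$ be uniform on the first $N$ points and $P_2$ on the last $N$. Then $\gamma_2=1/2$, while $\MMD_k^2(P_1,P_2)\le2\eta+2/N$. By \eqref{eq:mmd}, the guaranteed margin is $0$.

The advantage of the pairwise construction is $2/K$ times the average of the binary advantages over all pairs of classes. Take the $K$-class family of Section~\ref{app:upper}, and apply Lemma~\ref{lem:ramsey} to the binary rule with the cells of that family. The same map $\varphi$ then serves for every pair and every choice of bijections. For a given pair, Step 2 of that section applies with $B$ the event that all three observations share a block, which has probability $\theta\ell^2$. Some choice of bijections therefore gives an overall advantage of at most $\frac2K(\theta\ell^2+\eta)$. Since $\theta\ell^2=\theta^3/r^2\le32K^2\gamma^3/m^2$, Corollary~\ref{cor:compare} follows.\hfill$\square$

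\subsection{Nonseparable metric spaces (from Section~\ref{sec:spaces})}\label{app:metric}

If such a rule exists, the countable algebra in the proof of Theorem~\ref{theo:spaces} distinguishes all point masses. It therefore separates points, and $\Omega$ injects into $\{0,1\}^{\mathbb N}$.

Conversely, suppose that the cardinality of $\Omega$ is at most that of $\R$. Every metric space has a base $\bigcup_{n\ge1}\mathcal U_n$ in which each $\mathcal U_n$ consists of pairwise disjoint nonempty open sets \cite{Bing}. By the cardinality assumption, the members of $\mathcal U_n$ can be labeled by distinct nonzero binary sequences. Let $B_{n,j}$ be the union of the members whose $j$th digit is $1$. These countably many sets are open, and the $\sigma$-algebra $\mathcal B_0$ that they generate contains every member of the base.

Let $P$ and $Q$ agree on $\mathcal B_0$, and let $C$ be a separable closed set carrying both. For any open set $O$, the Lindel\"of property of $O\cap C$ gives a countable union $O'$ of base sets with $O\cap C\subseteq O'\subseteq O$. Hence $P(O)=P(O')=Q(O')=Q(O)$, and $P=Q$. Now encode the sets $B_{n,j}$ by \eqref{eq:encode} and apply Theorem~\ref{theo:main}. This proves Corollary~\ref{cor:metric}.\hfill$\square$

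\subsection{The characterization of two-class rules (from Section~\ref{sec:all})}\label{app:all}

Put $s(x,y,z)=\psi(x,y,z)+\psi(z,y,x)$ and $\Delta=P-Q$. Then $\psi=(h+s)/2$ and
\[
\Adv(\psi;P,Q)=\tfrac12\psi(P,\Delta,Q)=\tfrac12\psi\bigl(M+\tfrac\Delta2,\,\Delta,\,M-\tfrac\Delta2\bigr).
\]
The function $h$ is antisymmetric in its first and third arguments, while $s$ is symmetric. Expanding gives
\begin{equation}\label{eq:expand}
4\Adv(\psi;P,Q)=s(M,\Delta,M)+h(\Delta,\Delta,M)-\tfrac14s(\Delta,\Delta,\Delta).
\end{equation}

Suppose that $\psi$ is safe. Fix a finite subset of $\Omega$, a probability vector $M$ with positive entries on it, and a vector $v$ on it with sum zero. For small $t$ of either sign, $M\pm tv/2$ are probability vectors, so \eqref{eq:expand} is nonnegative with $\Delta=tv$. Its linear coefficient must vanish and its quadratic coefficient must be nonnegative:
\[
s(M,v,M)=0,\qquad h(v,v,M)\ge0 .
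\]
By continuity, both relations hold for every probability vector $M$ on the subset. Taking $M=\delta_w$ in the second gives (ii). Taking $M=\delta_x$, $\delta_z$ and $(\delta_x+\delta_z)/2$ in the first gives $s(\delta_x,v,\delta_z)=0$. With $v=\delta_y-\delta_{y'}$, this is (i).

Conversely, assume (i) and (ii). By (i), both terms involving $s$ vanish in \eqref{eq:expand}, which leaves \eqref{eq:anchor}. Apply (ii) to the difference of the empirical measures of $N$ independent draws from $P$ and $N$ from $Q$. Since $k_w$ is bounded, taking expectations gives $k_w(\Delta,\Delta)+O(1/N)\ge0$. Thus $k_w(\Delta,\Delta)\ge0$, and $\psi$ is safe.

Finally, $|P-Q|\le2M$, so the stated condition makes the integral in \eqref{eq:anchor} positive for $P\ne Q$. For the converse, let $P$ and $Q$ be the normalized positive and negative parts of a given $\Delta$. Then $P-Q$ is proportional to $\Delta$ and $M$ is proportional to $|\Delta|$, so universality implies the condition. This proves Theorem~\ref{theo:all}.\hfill$\square$

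\subsection{The largest gain over kernel rules (from Section~\ref{sec:gain})}\label{app:gain}

We identify signed measures with vectors in $\R^\Omega$ and write $\|\cdot\|$ for the Euclidean norm. Throughout, $v$ has sum zero and $q_w(v)=k_w(v,v)=h(v,v,\delta_w)$.

\medskip\noindent\textit{Proof of (a).}
Fix $o\in\Omega$ and put $e_w=\delta_w-\delta_o$. Antisymmetry gives $h(v,e_w,v)=0$ and $h(v,v,e_w)=-h(e_w,v,v)$. Hence
\[
q_w(v)-q_o(v)=-h(e_w,v,v)-h(v,e_w,v)=-2\sum_xv_x\,k_x(v,e_w).
\]
By Theorem~\ref{theo:all}, Cauchy--Schwarz applies to $k_x$ on vectors of sum zero. Since $|h|\le1$, we have $q_x(e_w)\le4$, and so $|k_x(v,e_w)|\le2\sqrt{q_x(v)}$. It follows that
\begin{equation}\label{eq:dominate}
q_w(v)\le q_o(v)+4\sum_x|v_x|\sqrt{q_x(v)}\le q_o(v)+2\sqrt n\,\|v\|^2+\frac2{\sqrt n}\sum_xq_x(v).
\end{equation}
The right-hand side does not depend on $w$. It equals $R(v,v)$, where
\[
R(y,z)=k_o(e_y,e_z)+2\sqrt n\,\mathbf 1_{\{y=z\}}+\frac2{\sqrt n}\sum_xk_x(e_y,e_z).
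\]
This kernel is positive definite, and $|R|\le4+10\sqrt n\le12\sqrt n$. Thus $k=\frac12+R/(24\sqrt n)$ is positive definite with values in $[0,1]$. By \eqref{eq:anchor}, \eqref{eq:dominate} and \eqref{eq:mmd},
\[
\Adv(\psi;P,Q)\le\tfrac14R(P-Q,P-Q)=24\sqrt n\,\Adv(\psi_k;P,Q).
\]

\medskip\noindent\textit{Proof of (b).}
Let $N$ be the largest power of $2$ with $2N\le n$, so that $N\ge2$ and $N>n/4$. Choose disjoint sets $A,B\subseteq\Omega$ of size $N$. Let $\sigma$ be a Sylvester--Hadamard matrix indexed by $A\times B$. Its entries are $\pm1$, its rows are orthogonal, and all but one of its rows have sum zero. Extend $\sigma$ by zero to $\Omega^2$, and write $\sigma_w=\sigma(w,\cdot)$. Define $\psi=(1+h)/2$, where
\[
h(x,y,z)=\frac{\mathbf 1_{\{x=y\}}-\mathbf 1_{\{y=z\}}}2+\frac{\sigma(z,x)\sigma(z,y)-\sigma(x,z)\sigma(x,y)}{2\sqrt N}.
\]
At most one of the two products is nonzero, so $|h|\le1$. Also, $h$ is antisymmetric in $x$ and $z$. It is therefore the function associated with $\psi$ in Section~\ref{sec:all}, and condition (i) holds.

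Let $v_A$ and $v_B$ be the restrictions of $v$. The matrix $\sigma$ has operator norm $\sqrt N$, so
\[
\Bigl|\sum_{x,y}\sigma(x,w)\sigma(x,y)v_xv_y\Bigr|\le\sqrt N\,\|v_A\|\,\|v_B\|\le\frac{\sqrt N}2\|v\|^2 .
\]
Consequently, for every $w\in\Omega$,
\[
q_w(v)\ge\frac14\|v\|^2+\frac{\langle\sigma_w,v\rangle^2}{2\sqrt N}.
\]
By Theorem~\ref{theo:all}, $\psi$ is universal.

For each of the $N-1$ rows $w\in A$ with sum zero, let
\[
P_w=\tfrac12\delta_w+\tfrac12\operatorname{Unif}\{\sigma_w=1\},\qquad Q_w=\tfrac12\delta_w+\tfrac12\operatorname{Unif}\{\sigma_w=-1\}.
\]
Then $P_w-Q_w=\sigma_w/N$, and the pooled distribution has mass $1/2$ at $w$. By \eqref{eq:anchor}, $\Adv(\psi;P_w,Q_w)\ge1/(16\sqrt N)$.

On the other hand, let $k$ be any positive semidefinite kernel with values in $[0,1]$. Orthogonality gives
\[
\sum_{w\in A}k\Bigl(\frac{\sigma_w}N,\frac{\sigma_w}N\Bigr)=\frac1N\sum_{x\in B}k(x,x)\le1 .
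\]
One of the $N-1$ pairs thus has $\Adv(\psi_k;P_w,Q_w)\le1/(4(N-1))\le1/(2N)$. For this pair,
\[
\Adv(\psi;P_w,Q_w)\ge\frac{\sqrt N}8\Adv(\psi_k;P_w,Q_w)\ge\frac{\sqrt n}{16}\Adv(\psi_k;P_w,Q_w).
\]
This proves Theorem~\ref{theo:gain}.\hfill$\square$

\end{document}
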